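# On the Complexity of Linear Multilabel Ranking and Planar $k$-Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear multilabel rankers are agnostically learnable under the standard ranking losses. We ask how efficient such a learner can be. For $K$ labels and Gaussian instances in $\mathbb R^d$, we show that the statistical query complexity of reaching excess precision loss@$p$ at most $\epsilon$ is $d^{\Theta(e_p(K)^2/\epsilon^2)}$ for all small $\epsilon$. Here $e_p(K)$ is the largest number of $p$-sets of $K$ points in the plane. Finding this exponent up to a constant factor is therefore equivalent to the planar $k$-set problem. We prove a similar formula for every positional loss, and deduce that losses with exactly the same learnable classes can have exponents that differ by an unbounded factor.

## 1 Introduction

In *multilabel ranking*, a learner orders $K$ labels by their relevance to an instance and is evaluated against a vector of relevance scores. Raman, Subedi and Tewari (2023) characterized learnability in this model. They defined two loss families, $\mathcal L(\ell^{@p}_{\rm sum})$ and $\mathcal L(\ell^{@p}_{\rm prec})$, and showed that all losses in one family have the same learnable classes. Their characterization also orders the families. Learnability under the sum loss@$p$ implies learnability under the precision loss@$p$, and learnability under Discounted Cumulative Gain (DCG) implies learnability under DCG@$p$. Their main application is that *linear rankers* $x\mapsto\operatorname{argsort}(Wx)$ are learnable under all of these losses. These results concern samples, and they leave open how much computation each loss requires.

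For binary classification with Gaussian instances, this question is well understood. Polynomial regression agnostically learns halfspaces (Kalai et al., 2008) and all classes of bounded Gaussian surface area $\Gamma$ (Klivans et al., 2008). Degree $O(\Gamma^2\epsilon^{-2}\log(1/\epsilon))$ suffices (Pesenti et al., 2026), and the method is essentially optimal among statistical query (SQ) algorithms (Diakonikolas et al., 2021). Related work treats proper learning of functions of halfspaces (Tikhonov and Vasilyan, 2026), approximation algorithms for multiclass linear classifiers (Diakonikolas et al., 2026), and linear rankers with noisy permutation feedback (Fotakis et al., 2022). For relevance-score feedback, the binary theory leaves a wide gap. Under the precision loss@$p$, treating each label as a function of $K-1$ halfspaces leads to degree $\tilde O(K^4/\epsilon^2)$. Embedding a single halfspace gives only an exponent of $\Omega(p^2/\epsilon^2)$.

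In this paper, we close this gap in terms of a classical quantity from discrete geometry. A *$p$-set* of a planar point set is a subset of size $p$ that a line separates from the rest. The order of their maximum number $e_p(K)$ has been open since Lovász (1971) and Erdős et al. (1973). Our contributions are the following.

- We show that, for small $\epsilon$, the SQ complexity of learning linear rankers under the precision loss@$p$ is $d^{\Theta(e_p(K)^2/\epsilon^2)}$, with absolute constants in the exponent. The same formula holds for every positional loss, with a weighted count of $j$-sets in place of $e_p(K)$. The lower bound is unconditional and applies to improper learners.

- We show that neither the equivalences nor the ordering of Raman et al. carry over to the exponent. Two losses in $\mathcal L(\ell^{@p}_{\rm sum})$ with comparable ranges have exponents that differ by a factor $e^{\Omega(\sqrt{\log p})}$. Truncating DCG at rank $p$ makes linear rankers *harder* to learn, by a factor of the same form.

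- We show that these effects do not require tiny $\epsilon$. For the precision loss scaled to $[0,1]$, and every $\epsilon$ below an absolute constant, the exponent is $\Omega\big((K/(p\epsilon))^2e^{c\sqrt{\log\min(p,1/\epsilon)}}\big)$. Our upper bound misses this only by a logarithm and the present gap in the $k$-set problem.

All of our results rest on one observation: the hardest linear rankers are two-dimensional. Along a random great circle, a device we borrow from Kane (2011), any linear ranker becomes a planar point set viewed from a rotating direction. Its top-$p$ sets are then the $p$-sets of that point set. Conversely, an extremal point set can be hidden in a random plane by the method of Diakonikolas et al. (2017, 2021). For the two directions to meet, we need approximation bounds that lose no factor depending on $K$ or $\epsilon$.

## 2 Preliminaries and Notation

Let $K\ge2$, let $\mathcal S_K$ be the set of permutations of $[K]$, and let $\mathcal Y=\{0,\dots,B\}^K$. We write $\pi_i$ for the rank of label $i$ and $y^i$ for its relevance. The standard Gaussian measure is $\gamma$, its density is $\varphi$, and norms of functions are taken with respect to $\gamma$. We write $\operatorname{dist}_D(f)$ for the $L^1$ distance from $f$ to the polynomials of degree at most $D$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

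**Linear Rankers.** Let $d\ge2$, and let $W\in\mathbb R^{K\times d}$ have rows $w_1,\dots,w_K$. The ranker $h=h_W$ sorts the labels in decreasing order of $\langle w_i,x\rangle$, breaking ties by index. We write $h_i(x)$ for the rank of label $i$ and set $h_i^j(x)=\mathbb 1\{h_i(x)\le j\}$.

**Statistical Queries.** An SQ learner (Kearns, 1998) adaptively chooses functions $\mathbb R^d\times\mathcal Y\to[-1,1]$ and receives their means up to an adversarial error $\tau\le1$. If it makes $Q\ge1$ queries, its *cost* is $Q/\tau^2$.

**Definition 1** (SQ Complexity of Linear Ranking). Let $\mathrm{SQ}_d(\ell,\epsilon)$ be the infimum of the costs of SQ learners with the following property. For every distribution on $\mathbb R^d\times\mathcal Y$ with instance marginal $\gamma$, with probability at least $2/3$, the learner outputs some $\hat h:\mathbb R^d\to\mathcal S_K$ such that
$$\mathbb E[\ell(\hat h(x),y)]\le\inf_W\mathbb E[\ell(h_W(x),y)]+\epsilon .$$
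The *exponent* of $\ell$ is $\omega(\ell,\epsilon)=\limsup_{d\to\infty}\log_d\mathrm{SQ}_d(\ell,\epsilon)$.

**Planar $k$-Sets.** We identify a list $P$ of $K$ points in the plane with a $K\times2$ matrix. We call $P$ *generic* if its $\binom K2$ differences are nonzero and pairwise non-parallel. In that case, $\alpha(P)$ denotes the least angle between the lines spanned by two differences, capped at $1$.

As $x$ rotates, the ranking $h_P(x)$ of a generic set changes at $K(K-1)$ *critical rays*. At each of them, two labels exchange ranks $j$ and $j+1$, and we call $j$ the *level* of the ray. Each $j$-set is the top-$j$ set on a single arc of directions. Hence the number $e_j(P)$ of $j$-sets equals the number of rays of level $j$.

Let $e_j(K)=\max_Pe_j(P)$ and $\rho_k=\sup_{n>k}e_k(n)/n$. Restricting to generic sets loses nothing, because $j$-sets survive small perturbations. Points in convex position have $e_j(P)=K$ for all $j\in[K-1]$. We use three known bounds:
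$$\sum_{j\le k}e_j(P)\le2kK,\qquad \rho_k\le Ck^{1/3},\qquad e_p(K)\ge cKe^{c\sqrt{\log p}}\quad(p\le K/2).\tag{1}$$
The first follows from Alon and Győri (1986) when $k<K/2$, and from counting all critical rays otherwise. The second is due to Dey (1998) and the third to Tóth (2001). For $p=K/2$, a recent preprint lowers Dey's exponent by an unspecified constant (OpenAI, 2026).

## 3 Positional Ranking Losses

We call a loss *positional* if it has the form
$$\ell(\pi,y)=Z_y-\sum_{i=1}^Kv(\pi_i)\,G(y^i).$$
The *discount* $v:[K]\to\mathbb R$ is nonincreasing and nonconstant. The *gain* $G$ takes values in $[0,1]$, with $G(0)=0$ and $G(B)=1$. The term $Z_y$ depends only on $y$. Shifting $v$ only changes $Z_y$, so we assume $v(K)=0$.

The precision loss@$p$ has $v(j)=\mathbb 1\{j\le p\}$, and the sum loss@$p$ has $v(j)=(p+1-j)_+$. DCG has $v(j)=1/\log_2(1+j)$, and DCG@$p$ sets this discount to zero for $j>p$. We take $B=1$ when naming these losses. Larger $B$ is covered after dividing the loss by $B$, or by $2^B-1$ for DCG.

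Let $\lambda_j=v(j)-v(j+1)\ge0$, so that
$$v(h_i(x))=\sum_{j=1}^{K-1}\lambda_jh_i^j(x).\tag{2}$$
We define the *planar weight* of $\ell$ by
$$\Lambda(\ell)=\max_{P\text{ generic}}\ \sum_{j=1}^{K-1}\lambda_je_j(P).$$
Points in convex position show that $\Lambda(\ell)\ge Kv(1)$. Appendix A computes the weights of the losses above.

## 4 Linear Ranking at High Accuracy

In this section, we show that the planar weight determines the complexity of learning linear rankers.

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. For every positional loss $\ell$, with $\Lambda=\Lambda(\ell)$, there is an $\epsilon_0>0$ such that for all $\epsilon\le\epsilon_0$ and $d\ge(\Lambda/\epsilon)^4$,*
$$d^{\,c\Lambda^2/\epsilon^2}\ \le\ \mathrm{SQ}_d(\ell,\epsilon)\ \le\ d^{\,C\Lambda^2/\epsilon^2}.$$
*The upper bound holds whenever $\epsilon\le\Lambda/K^2$. It also bounds the number of samples and the running time of a learner that works from examples.*

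**Corollary 4.2.** *For $p\le K/2$ and all sufficiently small $\epsilon$,*
$$\omega(\ell^{@p}_{\rm prec},\epsilon)=\Theta\Big(\frac{e_p(K)^2}{\epsilon^2}\Big),\qquad\omega(\ell^{@p}_{\rm sum},\epsilon)=\Theta\Big(\frac{K^2p^2}{\epsilon^2}\Big),$$
$$\omega(\ell^{@p}_{\rm DCG},\epsilon)=\Theta\Big(\frac{e_p(K)^2}{\epsilon^2\log^2(1+p)}\Big),\qquad\omega(\ell_{\rm DCG},\epsilon)=\Theta\Big(\frac{K^2}{\epsilon^2}\Big).$$

Thus a better SQ learner for the precision loss would prove a better upper bound on planar $k$-sets. A better SQ lower bound would prove that point sets with more $k$-sets exist.

The corollary also separates losses. By (1), the exponent of DCG@$p$ exceeds that of DCG by a factor $e^{\Omega(\sqrt{\log p})}$ as $p$ grows. The losses $\ell^{@p}_{\rm sum}/p$ and $\log_2(1+p)\,\ell^{@p}_{\rm DCG}$ both belong to $\mathcal L(\ell^{@p}_{\rm sum})$, and both have maximum $\Theta(p)$. Their exponents are $\Theta(K^2/\epsilon^2)$ and $\Theta(e_p(K)^2/\epsilon^2)$, respectively.

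We prove the upper bound in three steps. First, we bound the total surface area of the functions $h_i^j$ by $\Lambda$. Next, we turn surface area into polynomial approximation. Finally, we turn the approximating polynomials into a ranker.

Call $f:\mathbb R^d\to\{0,1\}$ *$M$-polyhedral* if it is constant on each open cell of an arrangement of at most $M$ hyperplanes through the origin. For a hyperplane $A$ of the arrangement, let $F_A$ be the set of points of $A$, lying on no other hyperplane, across which $f$ jumps. Define
$$s(f)=\sum_A\gamma_A(F_A),$$
where $\gamma_A$ is the standard Gaussian measure on $A$. This is $\sqrt{2\pi}$ times the Gaussian surface area of $f$. Each $h_i^j$ is $(K-1)$-polyhedral.

**Lemma 4.3.** *For every positional loss and every $d\ge2$,*
$$\max_{W\in\mathbb R^{K\times d}}\ \sum_{j=1}^{K-1}\lambda_j\sum_{i=1}^Ks(h_i^j)=\Lambda(\ell).$$

*Proof.* Let $z,z'\sim\gamma$ be independent, and put $x_\theta=z\cos\theta+z'\sin\theta$. Almost surely, this curve crosses each hyperplane $A$ at exactly two antipodal points, which lie on no other hyperplane. By rotation invariance, they span a uniformly random line in $A$. Since $F_A$ is a cone, every polyhedral $f$ satisfies
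$$\mathbb E\big[\text{number of jumps of }\theta\mapsto f(x_\theta)\text{ in one period}\big]=2s(f).\tag{3}$$

Along the curve we have $h_W(x_\theta)=h_P(\cos\theta,\sin\theta)$, where $P$ consists of the points $(\langle w_i,z\rangle,\langle w_i,z'\rangle)$. This list need not be generic. The directions orthogonal to its nonzero differences cut the circle into arcs. Choose one direction $\theta_t$ in each arc, in cyclic order. Let $P'$ be a generic perturbation of $P$ that preserves every strict inequality between scores in these directions. Let $T_t$ and $T'_t$ be the top-$j$ sets of $P$ and $P'$ in direction $\theta_t$.

Group the labels into blocks of coincident points of $P$. The sets $T_t$ and $T_t'$ contain equally many labels from each block. Within a block, the sets $T_t$ are nested, because ties are broken by index. Therefore
$$\sum_t|T_t\triangle T_{t+1}|\le\sum_t|T'_t\triangle T'_{t+1}|\le2e_j(P').$$
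The left side counts all jumps of $h_1^j,\dots,h_K^j$ along the curve. Multiplying by $\lambda_j$ and summing over $j$ gives at most $2\Lambda(\ell)$. Taking expectations and using (3) proves the upper bound.

For equality, let $W$ be an extremal planar set padded with zero columns. Each ray of level $j$ then contributes $1/2$ to $s(h_i^j)$ for exactly two labels $i$. ∎

The next two lemmas are proved in Appendix B. Part (b) of the first is the bound of Pesenti et al. (2026). Its logarithm would hide the dependence on $K$ as $\epsilon\to0$, so we also need part (a).

**Lemma 4.4.** *Let $f$ be $M$-polyhedral, let $R\ge1$, and let $\delta\in(0,1)$. For each of the following statements, there is a polynomial $q$ with $\|q\|_2\le1$ that satisfies it.*

*(a) $\deg q\le R^2$ and $\|f-q\|_1\le C\big(s(f)/R+M^2/R^2\big)$.*

*(b) $\deg q\le2R^2\ln(1/\delta)$ and $\|f-q\|_1\le s(f)/R+\delta$.*

**Lemma 4.5.** *Suppose that for every linear ranker $h$ there are polynomials $q_1,\dots,q_K$ of degree at most $D$ with $\|q_i\|_2\le v(1)$ and $\sum_i\|v(h_i)-q_i\|_1\le\epsilon/8$. Then some SQ learner has excess risk at most $\epsilon$, with cost and running time polynomial in $(d+1)^D$, $K$ and $v(1)/\epsilon$.*

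For the lower bound, we color the labels with two colors. For $W\in\mathbb R^{K\times2}$ and $\sigma\in\{\pm1\}^K$, define the planar function
$$f_{W,\sigma}(x)=\frac12\sum_{i=1}^K\sigma_i\,v(h_i(x)).$$
Say that a ray is an *$\alpha$-isolated jump* of $f$ if $f$ takes two different constant values on the two adjacent open sectors of angle $\alpha$. The *size* of the jump is the absolute difference of these values. The following lemmas are proved in Appendix C.

**Lemma 4.6.** *There are absolute constants $c_0\le1$ and $C_0$ with the following property. Let $\alpha,\beta\in(0,1]$. Suppose that a measurable $f:\mathbb R^2\to[-1,1]$ has $\alpha$-isolated jumps whose sizes are each at least $\beta$ and sum to $J$. Then $\operatorname{dist}_D(f)\ge c_0J/\sqrt D$ for all $D\ge C_0/(\alpha\beta)^2$.*

**Lemma 4.7.** *If $\operatorname{dist}_D(f_{W,\sigma})\ge2\epsilon$ and $d\ge64(D+1)^2$, then*
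$$\mathrm{SQ}_d(\ell,\epsilon)\ge\tfrac23\,d^{(D+1)/4}-\big(Kv(1)/\epsilon\big)^2 .$$

*Proof (of Theorem 4.1).*

**Upper bound.** Suppose $\epsilon\le\Lambda/K^2$. Put $R=C'\Lambda/\epsilon$ for a large absolute constant $C'$, so that $R\ge K^2$. Approximate each $h_i^j$ by a polynomial $q_i^j$ using Lemma 4.4(a), and let $q_i=\sum_j\lambda_jq_i^j$. Then $\|q_i\|_2\le v(1)$. By (2), Lemma 4.3 and $Kv(1)\le\Lambda$,
$$\sum_i\|v(h_i)-q_i\|_1\le C\Big(\frac\Lambda R+Kv(1)\frac{K^2}{R^2}\Big)\le\frac{2C\Lambda}R\le\frac\epsilon8 .$$
Both $K$ and $v(1)/\epsilon$ are at most $R$, so Lemma 4.5 gives cost and time $d^{O(R^2)}$. Answering each query by an empirical mean gives a learner that works from examples.

**Lower bound.** Let $P$ attain $\Lambda$. At a ray of level $j$ that exchanges labels $a$ and $b$, the function $f_{P,\sigma}$ jumps by $\lambda_j\mathbb 1\{\sigma_a\ne\sigma_b\}$. Averaging over $\sigma$, we find a coloring for which the jump sizes sum to at least $\Lambda/2$. All of these jumps are $\alpha(P)$-isolated.

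Apply Lemma 4.6 to $f_{P,\sigma}/(Kv(1))$ and scale back. This gives
$$\operatorname{dist}_D(f_{P,\sigma})\ge\frac{c_0\Lambda}{2\sqrt D}$$
for all $D$ above a threshold depending only on $\ell$. For small $\epsilon$, we may take $D=\lfloor(c_0\Lambda/(4\epsilon))^2\rfloor$. The distance is then at least $2\epsilon$, and $64(D+1)^2\le(\Lambda/\epsilon)^4\le d$. Lemma 4.7 yields
$$\mathrm{SQ}_d(\ell,\epsilon)\ge\tfrac23d^{(D+1)/4}-\sqrt d\ge d^{(D+1)/8}\ge d^{\,c\Lambda^2/\epsilon^2}.\qquad∎$$

## 5 Linear Ranking at Every Accuracy

The threshold $\epsilon_0$ in Theorem 4.1 depends on the angles of an extremal point set, which we cannot control. We now scale the losses to $[0,1]$ and give bounds that hold for all $K$, $p$ and $\epsilon$ at once.

**Theorem 5.1.** *Let $1\le p\le K/2$ and $\epsilon\le c$, and put $k=\min\{p,\lceil16/\epsilon^2\rceil\}$. Then*
$$c\Big(\frac K{p\epsilon}\Big)^2e^{c\sqrt{\log k}}\ \le\ \omega\big(\ell^{@p}_{\rm prec}/p,\ \epsilon\big)\ \le\ C\Big(\frac K{p\epsilon}\Big)^2\rho_k^2\,\log\frac K{p\epsilon}.$$

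**Theorem 5.2.** *Let $1\le p\le K/2$ and $\epsilon\le c$. Then*
$$c\Big(\frac K{p\epsilon}\Big)^2\ \le\ \omega\big(\ell^{@p}_{\rm sum}/p^2,\ \epsilon\big)\ \le\ C\Big(\frac K{p\epsilon}\Big)^2\log\frac K{p\epsilon}.$$

For $p=1$, the exponent is $\Omega(K^2)$ even at constant accuracy. For $p=K/2$ and large $K$, the bounds do not depend on $K$, and the two losses still separate. The sum loss has exponent $O(\epsilon^{-2}\log(1/\epsilon))$. The precision loss has exponent between $\epsilon^{-2}e^{\Omega(\sqrt{\log(1/\epsilon)})}$ and $O(\epsilon^{-10/3}\log(1/\epsilon))$.

*Proof (of the upper bounds).* Suppose that a positional loss has $v(1)\le1/p$ and $\Lambda(\ell)\le AK/p$ for some $A\ge1$. Repeat the upper bound in Theorem 4.1 with Lemma 4.4(b), taking $R=16AK/(p\epsilon)$ and $\delta=p\epsilon/(16K)$. The total approximation error is at most $\Lambda(\ell)/R+Kv(1)\delta\le\epsilon/8$. Hence
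$$\omega(\ell,\epsilon)\le CA^2\Big(\frac K{p\epsilon}\Big)^2\log\frac K{p\epsilon}.\tag{4}$$
By (1), this applies to $\ell^{@p}_{\rm sum}/p^2$ with $A=2$. It applies to $\ell^{@p}_{\rm prec}/p$ with $A=\rho_p$, which settles the case $k=p$.

Now let $k<p$. We blur the cutoff and use the sampling argument of Clarkson and Shor (1989). Let $T$ be the time of the $k$-th success in independent trials with success probability $r=k/p$. Then $\mathbb ET=p$ and $\operatorname{Var}T\le p^2/k$. Let $\tilde\ell$ be the positional loss with discount $\Pr[T\ge j]/p$, so that $\lambda_j=\Pr[T=j]/p$. We have
$$\frac1p\sum_{j\ge1}\big|\Pr[T\ge j]-\mathbb 1\{j\le p\}\big|=\frac{\mathbb E|T-p|}p\le\frac1{\sqrt k}\le\frac\epsilon4 .$$
Thus excess risk $\epsilon/2$ under $\tilde\ell$ implies excess risk $\epsilon$ under $\ell^{@p}_{\rm prec}/p$.

Take a generic $P$, and keep each point independently with probability $r$. A ray of level $j$ becomes a ray of level $k$ of the sample exactly when its two points are kept, along with exactly $k-1$ of the $j-1$ points above them. This event has probability $r\Pr[T=j]$. The sample has expected size $rK$, so
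$$r\sum_j\Pr[T=j]\,e_j(P)\le\rho_k\,rK .$$
Therefore $\Lambda(\tilde\ell)\le\rho_kK/p$, and (4) completes the proof. ∎

The lower bounds need point sets with many halving lines and polynomially separated directions. Appendix D derives them from the construction of Kovács and Tóth (2019), which builds on Nivasch (2008).

**Lemma 5.3.** *There is an infinite sequence of even integers $n_1<n_2<\cdots$, with $n_{i+1}\le n_i^2$, such that each $n$ in the sequence admits a generic $n$-point set $P$ with $\alpha(P)\ge n^{-21}$ and $e_{n/2}(P)\ge ne^{c\sqrt{\log n}}$.*

*Proof (of the lower bounds).* We begin with the precision loss. Let $n$ be the largest term of the sequence with $n\le k^{1/50}$, and let $P$ be the corresponding set. If there is no such term, let $n=2$ and let $P$ be two distinct points. In both cases,
$$n\le2p,\qquad e_{n/2}(P)\ge n\max\{1,\,ce^{c\sqrt{\log k}}\},\qquad\alpha(P)/n\ge c\,\epsilon^{0.9}.\tag{5}$$

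Color $P$ so that at least half of its rays of level $n/2$ exchange points of different colors. Rotate $P$ so that at least a quarter of those rays have a direction $(t,1)$ with $|t|\le1$. Call these rays *selected*. There are at least $e_{n/2}(P)/8$ of them.

**Constructing the ranker.** As in the usual passage from halving lines to $k$-sets (see Tóth, 2001), we place flattened copies of $P$ around a polygon. Let $N=\lfloor K/(2p)\rfloor$ and $a=\lfloor2p/n\rfloor$, and take $N$ equally spaced unit vectors. For each such vector $u$, and a small $\delta>0$, form a cluster consisting of:

- $a$ labels at $u+\delta^2(2Nz_1u^\perp+z_2u)$ for each $z=(z_1,z_2)\in P$, colored like $z$;
- $p-an/2$ padding labels at $(1+\delta)u$, colored arbitrarily.

Each cluster has at most $2p$ labels. Put all remaining labels at the origin, with arbitrary colors. This defines $W$ and $\sigma$, and $|f_{W,\sigma}|\le1/2$.

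**Counting jumps.** Consider directions $x=u+t'u^\perp$ with $|t'|\le1/N$. Among the $N$ unit vectors, $u$ has strictly the largest score, and this score is positive. For small $\delta$, the cluster at $u$ therefore outranks all other labels. Its padding labels come first. Its other labels follow in the order of $P$ in direction $(2Nt',1)$. So the top $p$ labels are the padding labels and all copies of the upper half of $P$.

Each selected ray now produces a jump of size $a/p\ge1/n$ at some $|t'|\le1/(2N)$. The critical slopes of $P$ differ by at least $\alpha(P)$, and $t'$ changes at most twice as fast as the angle of $x$. Hence these jumps are $\alpha$-isolated with $\alpha=\alpha(P)/(4N)$. Over all clusters, their sizes sum to
$$J\ge\frac{Ne_{n/2}(P)}{8n}\ge c\,\frac Kp\,e^{c\sqrt{\log k}}.$$

Set $\beta=1/n$ and $D=\lfloor(c_0J/(2\epsilon))^2\rfloor$. By (5), $\alpha\beta J\ge\alpha(P)/(32n)\ge c\epsilon^{0.9}$. Thus $D\ge C_0/(\alpha\beta)^2$ once $\epsilon$ is below an absolute constant. Lemmas 4.6 and 4.7 give $\omega\ge(D+1)/4\ge cJ^2/\epsilon^2$, which proves Theorem 5.1.

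For $\ell^{@p}_{\rm sum}/p^2$, use the same construction with $n=2$. In each cluster, two blocks of $p$ labels with opposite colors exchange places. The jump has size $\sum_jv(j)\ge1/2$, so $J\ge N/2$. The same argument proves Theorem 5.2. ∎

## 6 Discussion

We showed that a weighted count of planar $k$-sets determines the SQ exponent of linear ranking under every positional loss. This count distinguishes losses that learnability cannot tell apart. Three questions remain. Our lower bounds concern SQ learners, and we do not know whether they extend to all algorithms under a standard hardness assumption. We do not know whether $\epsilon_0$ in Theorem 4.1 can be taken inverse polynomial in $K$ for the precision loss. Finally, our formula does not cover Average Precision, Reciprocal Rank, or losses whose normalization depends on the relevance vector.

## A Planar Weights of Popular Ranking Losses

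| Loss | Planar weight $\Lambda$ |
|---|---|
| Precision Loss@$p$, $p<K$ | $e_p(K)$ |
| Sum Loss@$p$ | $\Theta(Kp)$ |
| Pairwise Rank Loss, binary relevance | $K(K-1)$ |
| DCG | $\Theta(K)$ |
| DCG@$p$, $p\le K/2$ | $\Theta(e_p(K)/\log(1+p))$ |

The first row is the definition of $\Lambda$. If the $\lambda_j$ are nonincreasing, summation by parts and the first bound in (1) give
$$Kv(1)\le\Lambda(\ell)\le2Kv(1).$$
This covers the sum loss. It also covers DCG, since $1/\log_2(1+t)$ is convex.

With binary relevance, the pairwise rank loss equals the sum loss@$K$. All its $\lambda_j$ equal $1$, so $\Lambda$ is the number of critical rays.

For DCG@$p$, the levels $j<p$ contribute at most $2K$, and $\lambda_p=1/\log_2(1+p)$. By the last bound in (1), $K=O(e_p(K)/\log(1+p))$. This gives the last row. Corollary 4.2 follows from the table and Theorem 4.1.

## B Proofs for the Upper Bound

### B.1 Proof of Lemma 4.4

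For part (a), we use finite propagation speed for the wave equation, in the manner of Cheeger et al. (1982).

**Neighborhoods of the boundary.** Let $Z$ be the closure of $\bigcup_AF_A$, and let $Z_r$ be its closed $r$-neighborhood. The function $f$ is almost everywhere constant on any ball that misses $Z$.

Suppose $x$ is within $r$ of $F_A$. Then its coordinate normal to $A$ is at most $r$ in absolute value. Since $F_A$ is a union of cells in $A$, the projection of $x$ onto $A$ lies either in $F_A$ or within $r$ of one of the other hyperplanes' traces $A\cap A'$. A slab of half-width $r$ has Gaussian measure at most $r$, and the normal coordinate is independent of the projection. Hence
$$\gamma(Z_r)\le\sum_Ar\big(\gamma_A(F_A)+Mr\big)\le r\,s(f)+M^2r^2.\tag{6}$$

**Finite propagation.** The operator $L=-\Delta+x\cdot\nabla$ multiplies the degree-$m$ Hermite component by $m$. The operator $S_t=\cos(t\sqrt L)$ is an $L^2$ contraction that fixes constants. We claim that for $0\le t<r$ and every $u\in L^2$,
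$$\int_{\mathrm{Ball}(z,r-t)}(S_tu)^2\,d\gamma\le\int_{\mathrm{Ball}(z,r)}u^2\,d\gamma.\tag{7}$$
By density, it is enough to treat polynomial $u$. Then $w=\int_0^tS_{t'}u\,dt'$ is smooth and satisfies $w_{tt}=-Lw$, with $w=0$ and $w_t=u$ at time zero. The energy $\mathcal E=w_t^2+|\nabla w|^2$ obeys $\partial_t(\mathcal E\varphi)=2\operatorname{div}(\varphi w_t\nabla w)$. Therefore
$$\frac d{dt}\int_{\mathrm{Ball}(z,r-t)}\mathcal E\varphi=\int_{\partial\mathrm{Ball}(z,r-t)}(2w_t\,\partial_nw-\mathcal E)\varphi\le0 .$$
Since $w_t=S_tu$, this proves (7).

Apply (7) to $f$ minus its local constant value. It shows that $S_tf=f$ almost everywhere outside $Z_{|t|}$. It also shows that $S_tf=S_t(f\mathbb 1_{Z_{3|t|}})$ almost everywhere on $Z_{|t|}$. By Cauchy–Schwarz,
$$\|f-S_tf\|_1\le\gamma(Z_{|t|})+\sqrt{\gamma(Z_{|t|})\gamma(Z_{3|t|})}\le2\gamma(Z_{3|t|}).\tag{8}$$

**The polynomial.** Let $\kappa$ be the probability density proportional to $(\sin(t/4)/t)^4$. It is even, it has a finite second moment, and its Fourier transform $\hat\kappa$ is supported in $[-1,1]$. Put
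$$q=\int\kappa(t)\,S_{t/R}f\,dt .$$
This multiplies the degree-$m$ component of $f$ by $\hat\kappa(\sqrt m/R)$. Thus $q$ is a polynomial of degree at most $R^2$ with $\|q\|_2\le1$. Integrating (8) and using (6) proves (a).

For part (b), put $\theta=1/R$ and $Tf(x)=\mathbb E[f(x_\theta)\mid x_0=x]$. The process $x_\theta$ is stationary, so (3) gives
$$\|f-Tf\|_1\le\Pr[f(x_0)\ne f(x_\theta)]\le\theta s(f)/\pi .$$
The operator $T$ multiplies the degree-$m$ component by $\cos^m\theta\le e^{-m/(2R^2)}$. Truncating $Tf$ at degree $\lfloor2R^2\ln(1/\delta)\rfloor$ therefore changes it by at most $\delta$ in $L^2$. ∎

### B.2 Proof of Lemma 4.5

**A concave surrogate.** Write $v(\pi)=(v(\pi_i))_i$ and $G(y)=(G(y^i))_i$. Let $\Pi$ be the convex hull of the vectors $v(\pi)$, and put $\mathrm{OPT}=\sup_W\mathbb E\langle G(y),v(h_W(x))\rangle$. For $z\in\mathbb R^K$, define
$$H(z,y)=\langle G(y),z\rangle-\min_{z'\in\Pi}|z-z'|_1 .$$
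This function is concave in $z$, with supergradients in $[-2,2]^K$. If $\bar z$ attains the minimum, then for every $\pi$,
$$\langle G(y),\bar z\rangle\ \ge\ H(z,y)\ \ge\ \langle G(y),v(\pi)\rangle-2|z-v(\pi)|_1.\tag{9}$$

Let $\psi(x)$ list the $N\le(d+1)^D$ orthonormal Hermite polynomials of degree at most $D$. Consider the concave function $\Phi(A)=\mathbb E\,H(A\psi(x),y)$ on the Frobenius ball of radius $r=\sqrt K\,v(1)$ in $\mathbb R^{K\times N}$. By (9) and the hypothesis, its maximum is at least $\mathrm{OPT}-\epsilon/4$.

**Optimization.** We use first-order optimization with queried gradients, as in Feldman et al. (2017). Each entry of a supergradient of $\Phi$ is the mean of a random variable with second moment at most $4$. Clipping this variable at $8/\eta$ changes its mean by at most $\eta/2$. One query of tolerance $\eta^2/16$ therefore estimates the entry to within $\eta$.

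Take $\eta=\min\{1,\epsilon/(16r\sqrt{KN})\}$. The gradient errors then add at most $2r\eta\sqrt{KN}\le\epsilon/8$ to the suboptimality of projected supergradient ascent. After $O(1+r^2KN/\epsilon^2)$ steps, the average iterate $\hat A$ satisfies $\Phi(\hat A)\ge\mathrm{OPT}-\epsilon/2$.

**Rounding.** Given $x$, find a point $\bar z\in\Pi$ nearest to $\hat A\psi(x)$ in $|\cdot|_1$. Then draw a permutation $\pi$ with $\mathbb E\,v(\pi)=\bar z$. Since $\Pi$ is a linear image of the Birkhoff polytope, this takes a linear program and a Birkhoff–von Neumann decomposition. By (9), the expected gain is at least $\mathrm{OPT}-\epsilon/2$.

To obtain a deterministic ranker, split $\mathbb R^d$ into $m=\lceil3(Kv(1)/\epsilon)^2\rceil$ slabs of equal Gaussian measure. Fix one independent random seed for each slab. The resulting gain is a sum of $m$ independent terms in $[0,Kv(1)/m]$. By Chebyshev's inequality, it is at least $\mathrm{OPT}-\epsilon$ with probability at least $2/3$. ∎

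## C Proofs for the Lower Bound

### C.1 Proof of Lemma 4.6

For the sign function, the order $1/\sqrt D$ is due to Ganzburg (2002). We show that the contributions of separate jumps add.

**Reduction to a line.** Rotate the plane so that the given jumps in the sector $\{|x_1|\le x_2\}$ have total size $J'\ge J/4$. Fix $s\in[1,2]$ and put $F(t)=f(t,s)$. Along this line, $t$ changes at least as fast as the polar angle. So $F$ has jumps of signed sizes $J_1,\dots,J_m$ at points $t_1,\dots,t_m\in[-2,2]$, and it is constant on each interval $(t_l-\alpha,t_l)$ and $(t_l,t_l+\alpha)$. In particular, the $t_l$ are $\alpha$-separated and $m\le\min\{5/\alpha,J'/\beta\}$.

It suffices to show that $\|F-q\|_1\ge cJ'/\sqrt D$ for every univariate $q$ of degree at most $D$. Integrating over $s\in[1,2]$ then proves the lemma. We may assume $\|q\|_1\le2$. Otherwise $\|F-q\|_1>1\ge J'/\sqrt D$, because $J'\le10/\alpha$.

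**A test function.** Let
$$\Psi(t)=\cos(2t)\Big(\frac{\sin(t/2)}{t/2}\Big)^2=\int_1^3(1-|\xi-2|)\cos(\xi t)\,d\xi .$$
Then $\Psi(0)=1$ and $|\Psi(t)|+|\Psi'(t)|\le C/(1+t^2)$. Put $R=\sqrt{20D}$, and define
$$\Psi_l(t)=\Psi(R(t-t_l)),\qquad u_l=t\Psi_l-\Psi_l',\qquad u=\sum_l\operatorname{sgn}(J_l)\,u_l .$$
Note that $u_l\varphi=-(\Psi_l\varphi)'$.

Since $R\alpha\ge1$, we have $\sum_l(1+R^2(t-t_l)^2)^{-1}\le C$ for every $t$. For $|t|>4$, we also have $\sum_l|t\Psi_l(t)|\le Cm/R^2\le C$. Together these bounds give $|u|\le CR$ everywhere.

**Correlation with $F$.** For each $l$, write $F$ as a constant, plus $J_l\mathbb 1\{t>t_l\}$, plus a remainder. The remainder is bounded by $2$ and vanishes for $0<|t-t_l|<\alpha$. In $\mathbb E[Fu_l]$, the constant contributes $0$ and the step contributes $J_l\varphi(t_l)$. The remainder contributes at most
$$C\int_{|t-t_l|\ge\alpha}\frac{(|t|+R)\varphi(t)}{R^2(t-t_l)^2}\,dt\le\frac C{R\alpha}\le\frac{\beta\varphi(2)}2$$
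in absolute value, provided $C_0$ is large. Hence $\mathbb E[Fu]\ge\varphi(2)J'/2$.

**Correlation with $q$.** Integration by parts gives $\mathbb E[qu_l]=\mathbb E[q'\Psi_l]$. The Hermite expansion gives $\|q'\|_2\le\sqrt D\|q\|_2$. Gaussian hypercontractivity states that $\|q\|_4\le3^{D/2}\|q\|_2$ (O'Donnell, 2014). With Hölder's inequality, it gives $\|q\|_2\le3^D\|q\|_1$.

The projection of $e^{\mathrm i\xi t}$ onto polynomials of degree at most $D$ has squared norm
$$e^{-\xi^2}\sum_{j\le D}\frac{\xi^{2j}}{j!}\le2^De^{-\xi^2/2}.$$
Each $\Psi_l$ is an average of unimodular multiples of such exponentials with $|\xi|\ge R$. Using $m\le J'/\beta\le J'\sqrt D$, we obtain
$$|\mathbb E[qu]|\le m\cdot2\sqrt D\,3^D\cdot2^{D/2}e^{-5D}\le2J'De^{-3D}\le\varphi(2)J'/4 .$$
Therefore $\|F-q\|_1\ge\mathbb E[(F-q)u]/(CR)\ge cJ'/\sqrt D$. ∎

### C.2 Proof of Lemma 4.7

We adapt the duality argument of Diakonikolas et al. (2021). Put $m=D+1$. By the Hahn–Banach theorem, there is a function $g:\mathbb R^2\to[-1,1]$ that is orthogonal to all polynomials of degree less than $m$ and satisfies $\mathbb E[gf_{W,\sigma}]\ge2\epsilon$.

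**The hard distributions.** Let $U\in\mathbb R^{2\times d}$ have uniformly random orthonormal rows, and put $g_U(x)=g(Ux)$. Under $\mathcal D_U$, draw $x\sim\gamma$ and then a sign $b$ with $\mathbb E[b\mid x]=g_U(x)$. The relevance vector $y_b$ has $y_b^i=B\,\mathbb 1\{\sigma_i=b\}$. Under $\mathcal D_0$, the sign is instead uniform and independent of $x$.

Let $F(\pi)=\frac12\sum_i\sigma_iv(\pi_i)$. Since $G(y_b^i)=(1+b\sigma_i)/2$, the loss $\ell(\pi,y_b)$ equals $-bF(\pi)$ plus a term independent of $\pi$. The linear ranker $h_{WU}$ satisfies $\mathbb E[bF(h_{WU}(x))]\ge2\epsilon$. Any successful output $\hat h$ must therefore satisfy
$$\langle g_U,F\circ\hat h\rangle\ge\epsilon.\tag{10}$$

**Small correlations.** Let $V$ be an independent copy of $U$. Rotate both planes according to a singular value decomposition of $UV^\top$. Then $Ux$ and $Vx$ form two independent pairs of correlated Gaussians, whose correlations are the singular values. Expanding in Hermite polynomials gives $|\langle g_U,g_V\rangle|\le\|UV^\top\|_{\rm op}^m$.

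Each of the four entries of $UV^\top$ has $2m$-th moment
$$\frac{(2m-1)!!}{d(d+2)\cdots(d+2m-2)}\le\Big(\frac{2m}d\Big)^m .$$
Bounding the operator norm by the Frobenius norm, we get $\mathbb E\langle g_U,g_V\rangle^2\le(8m/d)^m\le d^{-m/2}$. For every fixed $\phi\in L^2$, Cauchy–Schwarz now gives
$$\mathbb E_U\langle g_U,\phi\rangle^2=\big\langle\mathbb E_U[g_U\otimes g_U],\,\phi\otimes\phi\big\rangle\le d^{-m/4}\|\phi\|_2^2.\tag{11}$$

**The oracle.** Fix the learner's random bits, and answer every query by its mean under $\mathcal D_0$. This determines at most $Q$ queries and an output $\hat h$, all independent of $U$.

The means of a query $\chi$ under $\mathcal D_U$ and $\mathcal D_0$ differ by $\langle g_U,\phi\rangle$, where $\phi(x)=(\chi(x,y_+)-\chi(x,y_-))/2$. By (11) and Markov's inequality, the probability that some answer is invalid for $\mathcal D_U$ is at most $d^{-m/4}Q/\tau^2$. Likewise, (10) holds with probability at most $d^{-m/4}(Kv(1)/\epsilon)^2$.

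Consider the oracle that returns the $\mathcal D_0$ mean whenever this is a valid answer. Against it, the learner can succeed only if one of these two events occurs. Averaging over the learner's random bits gives
$$\frac23\le d^{-m/4}\Big(\frac Q{\tau^2}+\Big(\frac{Kv(1)}\epsilon\Big)^2\Big).\qquad∎$$

## D Proof of Lemma 5.3

We use the sets $S_i$ of Kovács and Tóth (2019, Section 2, Lemma 1 and inequalities (1)–(2)). The set $S_i$ has an even number $n$ of points, where
$$2^{i(i+1)/2}<n<4(i+1)2^{i(i+1)/2}.$$
It has more than $\frac132^{i(i+3)/2}$ halving lines. Each of them contains exactly two points and has $(n-2)/2$ points on either side. For large $i$, this is at least $ne^{c\sqrt{\log n}}$ lines, and $|S_i|<|S_{i+1}|\le|S_i|^2$.

Their construction starts from $(0,0)$ and $(1,1)$. Step $j\le i$ takes existing points or their midpoints and shifts them horizontally. Each shift is a multiple of $2^{-(4i+4)j-2}$ and has length at most $2^{-(4i+3)j}$. All coordinates are therefore multiples of $2^{-4i(i+1)-2}$ in $[-2,2]$. After scaling, they are integers of absolute value at most $M=8n^8$.

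Move each point independently and uniformly within a disc of radius $\delta=1/(100M)$. The orientation determinant of any three points changes by at most $12M\delta+4\delta^2<1$. Every non-collinear triple thus keeps its orientation, and every halving pair remains a halving pair.

Now consider two distinct pairs of points. Some point of the first pair is not in the second. Condition on all other points, and take the line through its partner that is parallel to the second pair. The point lands within distance $\eta$ of this line with probability at most $2\eta/\delta$. There are at most $n^4/8$ pairs of pairs, so for $\eta=\delta/n^4$ some outcome $P$ avoids all of these events.

All differences in $P$ have length at most $3M$. Hence $P$ is generic, and
$$\alpha(P)\ge\frac{\eta}{3M}=\frac1{19200\,n^{20}}\ge n^{-21}$$
for large $i$. Each halving pair gives a critical ray of level $n/2$, so $e_{n/2}(P)\ge ne^{c\sqrt{\log n}}$. Discarding finitely many indices $i$ gives the required sequence. ∎
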